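# On Uniform Ensemble Controllability of Nondegenerate Quadratic Ensemble Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear ensembles with complex eigenvalues, controllability of all finite subensembles does not imply uniform ensemble controllability (UEC), and real-analytic ensembles over parameter domains of dimension two or more are never UEC. We show that a nondegenerate quadratic term removes both obstructions. We consider ensembles $\dot X=f+AX+N(X,X)+Bu$ on $\mathbb R^n$ with unconstrained inputs, whose coefficients depend continuously on a parameter in an arbitrary compact metric space. Nondegeneracy concerns only $N$ and $B$: a matrix group built from them must preserve no nontrivial closed convex cone and no complex structure. Under this assumption, UEC in any prescribed time is equivalent to approximate controllability of every pair of members, to the absence of affinely conjugate members, and to a rank condition on a matrix with $2n$ rows. When $N$ and $B$ are parameter-independent and $\operatorname{rank}B=n\ge2$, nondegeneracy is generic, and it is also necessary for the conjugacy criterion to hold for all $f$ and $A$. The proof uses central polynomials of matrix algebras to construct the real algebra required by the Stone–Weierstrass theorem for modules.

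## 1. Introduction

Ensemble control seeks one open-loop signal that steers a whole family of dynamical systems. The problem arises in magnetic resonance, where a pulse must compensate for the dispersion of a population of spins [13], and in any setting where a system with an unknown parameter is steered without measurements. Since the family is usually a continuum, a basic question is whether its controllability can be decided by looking at finitely many members at a time.

For linear ensembles this question has been studied through separating points [14] and complex approximation [7]. Miao, Cheng and Li [16] identified the mechanism behind finite tests. If the reachable subspace of a block-diagonal ensemble is invariant under the adjoint $A^*$ of the drift, it is a module over a self-adjoint algebra. The Stone–Weierstrass theorem for modules then reduces UEC to the controllability of finite subensembles. They also showed that this localization can fail without self-adjointness. Chen [6] found a second obstruction: no real-analytic linear ensemble is UEC if its parameter set contains an open subset of $\mathbb R^d$, $d\ge2$.

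For nonlinear ensembles, Lie brackets and polynomial approximation give controllability of Bloch equations [13], of ensembles on Lie groups [20], and of ensembles with distinguished sets of control vector fields [5]. Finite bilinear ensembles on compact simple groups are treated in [4]. Agrachev, Baryshnikov and Sarychev [1] prove controllability of generic *finite* ensembles of rigid bodies. They also give a sufficient condition for $L^1$-approximate steering of continuum ensembles *without drift*. These continuum results rely on noncommuting control vector fields. To our knowledge, the literature has no finite necessary and sufficient test for a general class of continuum ensembles with additive input and nonlinear drift.

We give such a test for quadratic drifts that are nondegenerate in the sense of Definition 3.2. The linear part is an arbitrary continuous matrix function, with no assumption on its spectrum or Jordan structure. The only obstruction to UEC is that two members are the same control system in different affine coordinates (Theorem 3.10). Thus the self-adjoint algebra that has to be assumed in [16] is produced by the nonlinearity. For instance, let $z,u\in\mathbb C$, and let $\lambda$ range over a closed disc in the open left half-plane. Then

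$$\dot z=\lambda z+u\quad\text{and}\quad \dot z=\lambda z+z^2+u\quad\text{are not UEC, whereas}\quad \dot z=\lambda z+\bar z^{\,2}+u\quad\text{is.}$$

For $n\ge3$, two inputs and an arbitrarily small quadratic term suffice to control an $n^2$-parameter family of linear parts. For fully actuated ensembles with parameter-independent $N$ and $B$, we determine exactly the quadratic terms for which the conjugacy criterion is valid (Theorem 3.15).

The proof starts from the saturation method of Jurdjevic and Kupka [11], in a form close to the one used for fluid equations in [2, 19]. Two further steps allow us to pass to a continuum. Central polynomials produce an algebra of real multipliers, and a time-sharing argument shows that the set of realizable vector fields localizes over this algebra.

Section 2 fixes the setting and recalls the linear theory. Section 3 contains the criterion, the ensemble controllability matrix, examples, and the converse theorem. Two facts from linear algebra are proved in the appendix.

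## 2. Preliminaries

Throughout, $K$ is a nonempty compact metric space, $V=\mathbb R^n$, and $M_n$ is the algebra of real $n\times n$ matrices. Elements of $\mathcal X=C(K,V)$ are called *profiles*, and $\mathcal X$ carries the supremum norm. We study

$$\frac{d}{dt}X(t,\beta)=F(\beta,X(t,\beta))+B(\beta)u(t),\qquad F(\beta,x)=f(\beta)+A(\beta)x+N_\beta(x,x).\tag{2.1}$$

Here $N_\beta:V\times V\to V$ is symmetric and bilinear, $B$ has columns $b_1,\dots,b_m$, and all coefficients are continuous in $\beta\in K$. Controls $u:[0,T]\to\mathbb R^m$ are piecewise constant. Operations on profiles are pointwise in $\beta$, and we write

$$L_h=N(h,\cdot)\in C(K,M_n),\qquad h\in\mathcal X.$$

Let $\operatorname{Reach}_T(X_0)$ be the set of values at time $T$ of the solutions in $\mathcal X$ that start at $X_0$ and exist on $[0,T]$.

**Definition 2.1 (Uniform Ensemble Controllability).** The ensemble (2.1) is *UEC* if $\bigcup_{T>0}\operatorname{Reach}_T(X_0)$ is dense in $\mathcal X$ for every $X_0\in\mathcal X$. It is *UEC in time $T$* if $\operatorname{Reach}_T(X_0)$ is dense for every $X_0$.

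For finite $K$ this is approximate controllability of a finite-dimensional system.

When $f=0$ and $N=0$, UEC means that $\mathcal L=\operatorname{span}\{A^kb_j\}$ is dense. Suppose that $K\subset\mathbb R$ and that $A$ is diagonalizable, in real Jordan form, with finite-to-one eigenvalues. The main result of [16] says that if $A^*\mathcal L\subset\mathcal L$, then UEC holds exactly when, for each $\eta\in\mathbb C$, the members having the eigenvalue $\eta$ form a controllable system.

For $N\ne0$ we replace $\mathcal L$ by a convex set of vector fields. Let $\mathcal Q$ be the Banach space of continuous maps from $K$ to the polynomial vector fields on $V$ of degree at most two. Each $Y\in\mathcal Q$ defines a vector field on $\mathcal X$ that is Lipschitz on bounded sets, with local flow $e^{tY}$. A profile is identified with a field independent of $x$, called a *translation*.

If $W\in\mathcal Q$ is affine in $x$, then $e^W$ is a continuous family of affine bijections. Any such family $g(x)=\gamma x+d$ acts on $\mathcal Q$ by the bounded operator

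$$g^*Y(x)=\gamma^{-1}Y(g(x)).$$

We have $e^{tg^*Y}=g^{-1}e^{tY}g$ and

$$\frac{d}{ds}\Big|_{s=0}(e^{sW})^*Y=(DY)W-(DW)Y=:[W,Y].$$

For a nonempty closed convex set $C$ in a Banach space, put

$$\operatorname{rec}C=\{Y:C+\mathbb R_+Y\subset C\},\qquad \operatorname{lin}C=\operatorname{rec}C\cap(-\operatorname{rec}C).$$

These are a closed convex cone and a closed subspace. Both are preserved by every linear automorphism that preserves $C$. We shall repeatedly use the implication

$$Y_k\in C,\quad t_k\downarrow0,\quad t_kY_k\to Y\quad\Longrightarrow\quad Y\in\operatorname{rec}C.\tag{2.2}$$

It holds because $(1-st_k)Z+st_kY_k\to Z+sY$ for $Z\in C$ and $s\ge0$. In particular, if $Y_0+sY_1+\dots+s^kY_k\in C$ for all $s\in\mathbb R$, with $k\ge1$, then $Y_k\in\operatorname{rec}C$. If $k$ is odd, then $Y_k\in\operatorname{lin}C$.

## 3. UEC of Quadratic Ensembles through Localization

We begin with the hypothesis on the nonlinearity and the obstruction to controllability.

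**Definition 3.1 (Saturation).** A closed subspace $\mathcal V\subset\mathcal X$ is *saturated* if it contains $b_1,\dots,b_m$ and, for every $r\ge1$,

$$z_1,\dots,z_r\in\mathcal V,\quad \sum_iN(z_i,z_i)\in\mathcal V\quad\Longrightarrow\quad L_{z_i}\mathcal V\subset\mathcal V\ \text{ for all } i.$$

Intersections of saturated subspaces are saturated. Let $\mathcal H_0$ be the smallest one, and put $\mathcal Z_0=\{z\in\mathcal H_0:N(z,z)\in\mathcal H_0\}$.

**Definition 3.2 (Nondegeneracy).** Let $G_\beta$ be the group generated by the matrices $\exp L_z(\beta)$, $z\in\mathcal Z_0$. The pair $(N,B)$ is *nondegenerate* if, for every $\beta\in K$:

- (N1) the only closed convex cones invariant under $G_\beta$ are $\{0\}$ and $V$;
- (N2) no $J\in M_n$ with $J^2=-I$ commutes with $G_\beta$.

Subspaces count as cones. Since the generators are exponentials, (N1) forces $n\ge2$. For $n\ge2$, both conditions hold if the Lie algebra generated by the $L_z(\beta)$ contains $\mathfrak{sl}_n(\mathbb R)$, because then $G_\beta\supset SL_n(\mathbb R)$. A generation condition of this kind also appears in the study of Lyapunov exponents [3].

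If $N$ and $B$ do not depend on $\beta$, then $\mathcal H_0$ consists of constant profiles, and nondegeneracy does not depend on $K$. Proposition A.1 shows that it is generic in two natural classes.

**Definition 3.3 (Conjugacy).** A *conjugacy* from member $\beta$ to member $\beta'$ is an affine bijection $\psi(x)=Sx+d$ such that

$$SB(\beta)=B(\beta'),\qquad SF(\beta,x)=F(\beta',\psi(x))\quad\text{for all }x\in V.$$

A profile $X$ is *compatible* if $X(\beta')=\psi(X(\beta))$ for every conjugacy. The set of compatible profiles is denoted by $\mathcal M$.

The set $\mathcal M$ is closed. By uniqueness of solutions, it is invariant under every control.

**Lemma 3.4.** *If a group $G\subset GL_n(\mathbb R)$ satisfies (N1) and (N2), then every matrix is a nonnegative linear combination of elements of $G$.*

The proof is in the appendix.

We use three known results. For a Lie algebra $\mathfrak g\subset M_n$, its *first prolongation* $\mathfrak g^{(1)}$ is the space of fields $Q(x,x)$, with $Q$ symmetric and bilinear, such that $Q(v,\cdot)\in\mathfrak g$ for all $v$.

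**Theorem 3.5.**

(a) (Stone–Weierstrass for modules [17].) *Let $\mathcal R$ be a unital subalgebra of $C(K,\mathbb R)$, and call two points equivalent if $\mathcal R$ does not separate them. Let $\mathcal V\subset\mathcal X$ be a closed $\mathcal R$-module. A profile belongs to $\mathcal V$ if it agrees on each equivalence class with some element of $\mathcal V$.*

(b) (Central polynomials [8].) *There is a real polynomial $p$ in noncommuting variables, without constant term, whose values on $M_n$ are scalar matrices and are not all zero.*

(c) (Cartan, Kobayashi–Nagano [12]; see [15, Table 5].) *Let $\mathfrak g\subset M_n$ be a semisimple Lie algebra acting irreducibly on $\mathbb C^n$, with $\mathfrak g^{(1)}\ne0$. Then $\mathfrak g=\mathfrak{sl}_n(\mathbb R)$, or $\mathfrak g=\mathfrak{sp}(\omega)$ for a real symplectic form $\omega$.*

Part (c) is the real form of the complex classification, all of whose other entries contain the identity matrix. The form $\omega$ can be taken real because it is unique up to a scalar. In the two cases, $\mathfrak g^{(1)}$ consists of the divergence-free homogeneous quadratic fields and of the Hamiltonian fields of cubic forms, respectively. Both are irreducible $\mathfrak g$-modules [9].

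We now introduce the convex set that replaces $\mathcal L$. Call $Y\in\mathcal Q$ *realizable* if

$$e^{TY}X_0\in\overline{\operatorname{Reach}_T(X_0)}$$

for all $X_0$ and $T>0$ for which the left side is defined. Let $\mathcal D$ be the set of realizable fields. The next two lemmas are versions of standard saturation arguments [2, 11], and they do not use nondegeneracy.

**Lemma 3.6.** *The set $\mathcal D$ is closed and convex, and it contains $F+Bu$ for all $u\in\mathbb R^m$. If $W\in\operatorname{lin}\mathcal D$ is affine, then $(e^W)^*\mathcal D=\mathcal D$.*

*Proof.* Constant controls give $F+Bu\in\mathcal D$. Continuous dependence on the vector field shows that $\mathcal D$ is closed. Continuous dependence on the initial profile gives

$$X_1\in\overline{\operatorname{Reach}_s(X_0)},\quad X_2\in\overline{\operatorname{Reach}_t(X_1)}\quad\Longrightarrow\quad X_2\in\overline{\operatorname{Reach}_{s+t}(X_0)}.\tag{3.1}$$

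Convexity follows from (3.1) and the product formula

$$\big(e^{\theta TY_1/k}e^{(1-\theta)TY_2/k}\big)^kX_0\longrightarrow e^{T(\theta Y_1+(1-\theta)Y_2)}X_0,\qquad 0<\theta<1,$$

which holds whenever the right side is defined.

Let $Y\in\mathcal D$. Follow the realizable fields $F+W/\varepsilon$, $Y$ and $F-W/\varepsilon$ for times $\varepsilon$, $T-2\varepsilon$ and $\varepsilon$. As $\varepsilon\to0$,

$$e^{\varepsilon F-W}e^{(T-2\varepsilon)Y}e^{\varepsilon F+W}X_0\longrightarrow e^{-W}e^{TY}e^WX_0$$

whenever the limit is defined. Thus $(e^W)^*Y\in\mathcal D$. Replacing $W$ by $-W$ gives equality. ∎

Put

$$\mathcal H=\mathcal X\cap\operatorname{lin}\mathcal D,\qquad \mathcal Z=\{z\in\mathcal H:N(z,z)\in\mathcal H\},\qquad W_z(x)=Az+2L_zx.$$

**Lemma 3.7.**

(a) *$\mathcal H$ is saturated, and $W_z\in\operatorname{lin}\mathcal D$ for every $z\in\mathcal Z$. In particular, $\mathcal H_0\subset\mathcal H$ and $\mathcal Z_0\subset\mathcal Z$.*

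(b) *If $F(\mathcal H)\subset\mathcal H$, then $\mathcal H\subset\overline{\operatorname{Reach}_T(X_0)}$ for all $X_0\in\mathcal H$ and $T>0$.*

*Proof.* (a) The columns of $B$ lie in $\mathcal H$ by (2.2). For $z\in\mathcal H$ and $s\in\mathbb R$, the set $\mathcal D$ contains

$$(e^{sz})^*F=F+sW_z+s^2N(z,z).\tag{3.2}$$

Hence $N(z,z)\in\operatorname{rec}\mathcal D$. If $z_i\in\mathcal H$ and $\sum_iN(z_i,z_i)\in\mathcal H$, then each $-N(z_i,z_i)$ also lies in $\operatorname{rec}\mathcal D$, so $z_i\in\mathcal Z$.

For $z\in\mathcal Z$ we may subtract the last term of (3.2), and we obtain $W_z\in\operatorname{lin}\mathcal D$. Then $2L_zh=(e^h)^*W_z-W_z\in\mathcal H$ for all $h\in\mathcal H$.

(b) Let $\xi:[0,T]\to\mathcal H$ be the straight path from $X_0$ to a given target. It solves $\dot\xi=F(\xi)+h(t)$ with a continuous $h:[0,T]\to\mathcal H$. Approximate $h$ uniformly by $\mathcal H$-valued step functions. The corresponding solutions converge to $\xi$, and they follow fields in $F+\mathcal H\subset\mathcal D$. Now apply (3.1). ∎

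From here through Corollary 3.12, **we assume that $(N,B)$ is nondegenerate.**

Let $\mathcal A$ be the closed unital subalgebra of $C(K,M_n)$ generated by the $L_z$, $z\in\mathcal Z$. Its values at $\beta$ include $G_\beta$, so they fill $M_n$ by Lemma 3.4. Define

$$\mathcal R=\{\phi\in C(K,\mathbb R):\phi I\in\mathcal A\}.$$

This is a closed unital algebra, and we call its equivalence classes in $K$ simply *classes*. By the classical Stone–Weierstrass theorem, $\mathcal R$ is the algebra of all continuous functions on the compact Hausdorff space of classes.

The next lemma says that $\mathcal R$ is large. It uses central polynomials in the manner familiar from the Artin–Procesi theorem [18].

**Lemma 3.8.** *An element of $\mathcal A$ that vanishes at one point of a class vanishes on the whole class.*

*Proof.* Suppose some element of $\mathcal A$ vanishes at $\beta$ but not at $\beta'$. Then $\{a(\beta'):a\in\mathcal A,\ a(\beta)=0\}$ is a nonzero two-sided ideal of $M_n$, so it equals $M_n$. With $p$ from Theorem 3.5(b), we can therefore choose $a_1,\dots,a_k\in\mathcal A$ that vanish at $\beta$ and satisfy $p(a_1,\dots,a_k)(\beta')\ne0$. Now $p(a_1,\dots,a_k)=\phi I$, where $\phi\in\mathcal R$ and $\phi(\beta)=0\ne\phi(\beta')$. Hence $\beta$ and $\beta'$ lie in different classes. ∎

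Since $\mathcal H$ is saturated, $\mathcal A\mathcal H\subset\mathcal H$. Hence $\mathcal R\mathcal H\subset\mathcal H$ and $\mathcal R\mathcal Z\subset\mathcal Z$. Because $\phi W_z=W_{\phi z}$, the space

$$\mathfrak w=\mathcal H+\operatorname{span}\{W_z:z\in\mathcal Z\}\subset\operatorname{lin}\mathcal D$$

is an $\mathcal R$-module of affine fields. Let $\mathcal G$ be the group generated by the $e^W$, $W\in\mathfrak w$. It preserves $\mathcal D$. For a class $E$, set

$$\mathcal D_E=\overline{\operatorname{conv}}\,\{g^*(F+W)|_E:\ g\in\mathcal G,\ W\in\mathfrak w\}.$$

This set is $\mathcal G$-invariant and contains $F|_E$, and $\mathfrak w|_E\subset\operatorname{lin}\mathcal D_E$.

**Lemma 3.9 (Localization).** *If $Y\in\mathcal Q$ and $Y|_E\in\mathcal D_E$ for every class $E$, then $Y\in\mathcal D$. Consequently, a profile $k$ belongs to $\mathcal H$ if $k|_E\in\operatorname{lin}\mathcal D_E$ for every class $E$.*

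*Proof.* Fix $\varepsilon>0$. On each class, $Y$ is at distance less than $\varepsilon$ from a finite convex combination of fields $g^*(F+W)$. By compactness of $K$, this inequality persists on an open set of classes. A partition of unity in $\mathcal R$ shows that $Y$ is within $\varepsilon$ of a field

$$\sum_{j=1}^r\rho_j\,g_j^*(F+U_j),\qquad g_j\in\mathcal G,\quad U_j\in\mathfrak w,\quad 0\le\rho_j\in\mathcal R,\quad \sum_j\rho_j=1.$$

The terms $\rho_jg_j^*U_j=g_j^*(\rho_jU_j)$ lie in $\operatorname{lin}\mathcal D$. It remains to show that $\sum_j\rho_jg_j^*F\in\mathcal D$. To do so, we let member $\beta$ spend the fraction $\rho_j(\beta)$ of the time in the frame $g_j$.

Write $g_j=e^{U_{j1}}\cdots e^{U_{jl}}$ with $U_{ji}\in\mathfrak w$. For $\phi\in\mathcal R$ put

$$g_j[\phi]=e^{\phi U_{j1}}\cdots e^{\phi U_{jl}}\in\mathcal G.$$

This equals $g_j$ where $\phi=1$ and the identity where $\phi=0$. Let $\sigma_0=0$ and $\sigma_j=\rho_1+\dots+\rho_j$. For $\delta>0$ and $t\in[0,1]$ define

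$$\phi_{j,t}=\min\{1,\ \delta^{-1}(t-\sigma_{j-1})^+,\ \delta^{-1}(\sigma_j-t)^+\}\in\mathcal R,\qquad g(t)=g_1[\phi_{1,t}]\cdots g_r[\phi_{r,t}].$$

The curve $t\mapsto g(t)^*F$ is continuous and lies in $\mathcal D$, so its integral over $[0,1]$ belongs to $\mathcal D$.

At each $(t,\beta)$, at most one factor of $g(t)$ differs from the identity. The fields $g(t)^*F$ and $g_j^*F$ are bounded by a constant $C$ independent of $\delta$. At $\beta$, we have $g(t)=g_j$ for all $t\in[\sigma_{j-1}(\beta),\sigma_j(\beta)]$ outside a set of length at most $2\delta$. Therefore

$$\Big\|\int_0^1g(t)^*F\,dt-\sum_j\rho_jg_j^*F\Big\|\le4rC\delta.$$

Letting $\delta\to0$ and then $\varepsilon\to0$ proves the first assertion. For the second, apply it to $F+sk$ for all $s\in\mathbb R$. ∎

Our last preparation is to choose an origin for each member, in a way respected by conjugacies. Call a profile a *word* if it is obtained from $b_1,\dots,b_m$ by finitely many applications of $N$. The closed span of the words is saturated, so it contains $\mathcal H_0$.

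The space $\mathcal H_0(\beta)$ of values at $\beta$ is $G_\beta$-invariant. It is nonzero, since otherwise $G_\beta$ would be trivial. By (N1), $\mathcal H_0(\beta)=V$. By compactness, finitely many words $w_i$ span $V$ at every $\beta$. Put $P=\sum_iw_iw_i^{\top}$, and define an inner product on $M_n$ by

$$\langle M,M'\rangle_\beta=\operatorname{tr}\big(P(\beta)^{-1}MP(\beta)M'^{\top}\big).$$

It is unchanged by a linear change of coordinates $w_i\mapsto Sw_i$, $M\mapsto SMS^{-1}$.

The map $v\mapsto N_\beta(v,\cdot)$ is injective, because a vector in its kernel is fixed by $G_\beta$ and so vanishes by (N1). Hence the Jacobian $A(\beta)+2N_\beta(x,\cdot)$ has least norm at a unique point $x=c(\beta)$, which depends continuously on $\beta$. We call $c$ the *center*. In the *centered coordinates* $x-c$, the data $N$ and $B$ are unchanged, while $f$ and $A$ become

$$\hat f=F(c),\qquad \hat A=A+2L_c,\qquad\text{with}\quad\langle\hat A(\beta),N_\beta(v,\cdot)\rangle_\beta=0\ \text{ for all }v\in V.\tag{3.3}$$

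The linear part of a conjugacy intertwines $N_\beta$ with $N_{\beta'}$, maps $w_i(\beta)$ to $w_i(\beta')$, and intertwines the Jacobians. A conjugacy therefore maps center to center. Thus *in centered coordinates every conjugacy is linear.*

**Theorem 3.10.** *Let $K$ be a compact metric space, let $f,A,N,B$ be continuous on $K$, and suppose that $(N,B)$ is nondegenerate. The following are equivalent.*

1. *The ensemble (2.1) is UEC in every time $T>0$.*
2. *It is UEC.*
3. *Every subensemble with two members is approximately controllable on $\mathbb R^{2n}$.*
4. *No two distinct members are conjugate.*

*Whether or not these conditions hold, $\mathcal M$ is nonempty, and*

$$\overline{\operatorname{Reach}_T(X_0)}=\mathcal M\qquad\text{for all }X_0\in\mathcal M\text{ and }T>0.\tag{3.4}$$

*Proof.* (Necessity): Clearly 1 implies 2. Data at two points extend to profiles, so 2 implies 3. The graph of a conjugacy is a proper closed invariant subset of $\mathbb R^{2n}$, so 3 implies 4.

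(Sufficiency): We pass to centered coordinates, write $f,A$ for $\hat f,\hat A$, and form $\mathcal D,\mathcal H,\mathcal A,\mathcal G$ in these coordinates. The main task is to prove $F(\mathcal H)\subset\mathcal H$, which we do one degree at a time. Condition 4 is used only at the end.

*Step 1: $N(\mathcal H,\mathcal H)\subset\mathcal H$.* Fix a class $E$ and a point $\beta\in E$. The linear parts of the elements of $\mathcal G$ belong to $\mathcal A$, and their values at $\beta$ include $G_\beta$. By Lemma 3.4, there are such linear parts $\gamma_i$ and numbers $t_i\ge0$ with $\sum_it_i\gamma_i(\beta)=-I$. By Lemma 3.8, $\sum_it_i\gamma_i=-I$ on all of $E$.

If $g$ has linear part $\gamma$ and $k$ is a translation, then $(g^{-1})^*k=\gamma k$. Since $\operatorname{rec}\mathcal D_E$ is a $\mathcal G$-invariant convex cone, it follows that

$$\text{every translation in }\operatorname{rec}\mathcal D_E\text{ belongs to }\operatorname{lin}\mathcal D_E.\tag{3.5}$$

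For $h\in\mathcal H$, formula (3.2) gives $N(h,h)|_E\in\operatorname{rec}\mathcal D_E$. By (3.5) and Lemma 3.9, $N(h,h)\in\mathcal H$. Thus $\mathcal Z=\mathcal H$, and polarization gives the claim.

*Step 2: coordinates on a class.* Suppose $h\in\mathcal H$ vanishes at one point of $E$. Then so does $L_h$, which belongs to $\mathcal A$ by Step 1. By Lemma 3.8, $L_h$ vanishes on $E$, and hence so does $h$. Also $\mathcal H(\beta)\supset\mathcal H_0(\beta)=V$ for every $\beta$.

We can therefore choose $h_1,\dots,h_n\in\mathcal H$ that form a basis of $V$ at every point of $E$. In Steps 3 and 4 we use $h_1(\beta),\dots,h_n(\beta)$ as the coordinate basis of member $\beta\in E$. In these coordinates $\mathcal H|_E$ consists exactly of the constant profiles. By Step 1, $N$, the words, and $P$ are constant on $E$.

Let $\mathfrak g\subset M_n$ be the Lie algebra generated by the constant matrices $L_v$, $v\in V$. By Lemma 3.4, these matrices generate $M_n$ as a unital associative algebra, so $\mathfrak g$ acts irreducibly on $\mathbb C^n$. It is therefore reductive with scalar center [10]. Thus either $I\in\mathfrak g$ or $\mathfrak g$ is semisimple.

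Let $\mathcal T$ be the space of translations in $\operatorname{lin}\mathcal D_E$. It is invariant under the linear parts of $\mathcal G$, which are now constant on $E$ and span $M_n$. Hence there is a closed subspace $\mathcal T_0\subset C(E,\mathbb R)$ such that $\mathcal T$ consists of the profiles on $E$ whose coordinates all lie in $\mathcal T_0$.

*Step 3: $A\mathcal H\subset\mathcal H$.* Let $\mathfrak b$ be the Lie algebra generated by the fields $W_v=Av+2L_vx$ on $E$, $v\in V$. The closed space $\operatorname{lin}\mathcal D_E$ contains these fields. It is invariant under $(e^{sW_v})^*$, and hence under $[W_v,\cdot\,]$. Therefore $\mathfrak b\subset\operatorname{lin}\mathcal D_E$.

The elements of $\mathfrak b$ have the form $Mx+k$, where $M$ ranges over $\mathfrak g$ and $k\in C(E,V)$. Those with $M=0$ lie in $\mathcal T$. Let $\mu$ be a finite signed measure on $E$ that annihilates $\mathcal T_0$. Then

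$$\kappa(M)=\int_Ek\,d\mu,\qquad Mx+k\in\mathfrak b,$$

is a well-defined linear map $\mathfrak g\to V$. Since $[M'x+k',Mx+k]=(MM'-M'M)x+Mk'-M'k$, it satisfies

$$\kappa(MM'-M'M)=M\kappa(M')-M'\kappa(M).$$

Every such map has the form $\kappa(M)=Mq$ for some $q\in V$. If $I\in\mathfrak g$, this follows by taking $M'=I$. If $\mathfrak g$ is semisimple, it is Whitehead's first lemma [10, Chapter III].

Applying this to $W_v$ and using the symmetry of $N$, we get

$$\Big(\int_EA\,d\mu\Big)v=2L_vq=2L_qv\qquad\text{for all }v\in V.$$

Thus $\int_EA\,d\mu=2L_q$. By (3.3), this integral is orthogonal to $L_q$, since the inner product is constant on $E$. Hence $\int_EA\,d\mu=0$.

By the Hahn–Banach theorem, all entries of $A|_E$ lie in $\mathcal T_0$. Therefore $(Ah)|_E\in\mathcal T$ for every $h\in\mathcal H$. This holds on every class, so Lemma 3.9 gives $Ah\in\mathcal H$.

*Step 4: $f\in\mathcal H$.* By Step 3, $A$ is constant on $E$, and the linear fields $L_vx$ belong to $\mathfrak w|_E$. Consequently $\operatorname{lin}\mathcal D_E$ contains the fields $Mx$, $M\in\mathfrak g$. Moreover, $\mathcal D_E$ is invariant under the group $G$ generated by the $\exp L_v$, which is the connected Lie group with Lie algebra $\mathfrak g$. We show that $f|_E\in\mathcal T$.

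If $I\in\mathfrak g$, then $\mathcal D_E$ contains

$$(sI)^*F=s^{-1}f+Ax+sN(x,x),\qquad s>0.$$

Multiply by $s$ and let $s\to0$. By (2.2) and (3.5), $f|_E\in\mathcal T$.

Suppose instead that $\mathfrak g$ is semisimple. Since $0\ne N\in\mathfrak g^{(1)}$, Theorem 3.5(c) gives $\mathfrak g=\mathfrak{sl}_n(\mathbb R)$ or $\mathfrak g=\mathfrak{sp}(\omega)$. Consider the rank-one matrices

$$Ux=\alpha(x)v,\qquad \alpha(v)=0,$$

where $\alpha=\omega(v,\cdot)$ in the symplectic case. They lie in $\mathfrak g$ and satisfy $U^2=0$. Hence $\mathcal D_E$ contains the curve

$$(I+sU)^*F=(I-sU)F(x+sUx),\qquad s\in\mathbb R.$$

This is a polynomial in $s$ of degree at most three. Its coefficient of $s^3$ is

$$-\alpha(N(v,v))\,\alpha(x)^2v,$$

which therefore belongs to $\mathfrak g^{(1)}\cap\operatorname{lin}\mathcal D_E$.

This coefficient is nonzero for some $U$. Otherwise, in the first case, $N(x,x)$ would be parallel to $x$ for all $x$. Then $N(x,x)=\ell(x)x$ with $\ell$ linear, and the vanishing of its divergence $(n+1)\ell$ would give $N=0$. In the second case, the symmetric trilinear form $\omega(x,N(y,z))$ would vanish on the diagonal, again giving $N=0$.

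Since $\mathfrak g^{(1)}$ is irreducible, it is contained in $\operatorname{lin}\mathcal D_E$. Subtracting $N$ from $F$, we obtain $f+Ax\in\mathcal D_E$. Hence, for every $U$ as above, $\mathcal D_E$ contains

$$(I+sU)^*(f+Ax)=f+Ax+s\big((AU-UA)x-Uf\big)-s^2UAUx.$$

Here $UAU=\alpha(Av)U\in\mathfrak g$, so the last term can be removed. It follows that

$$(AU-UA)x-Uf\in\operatorname{lin}\mathcal D_E.$$

If $\mathfrak g=\mathfrak{sl}_n(\mathbb R)$, then $AU-UA\in\mathfrak g$. If $\mathfrak g=\mathfrak{sp}(\omega)$, then $-I\in G$, and $(-I)^*$ fixes linear fields and reverses translations. In both cases we conclude that $Uf=\alpha(f)v\in\mathcal T$. Every nonzero functional $\alpha$ occurs, so $f|_E\in\mathcal T$. Lemma 3.9 now gives $f\in\mathcal H$.

*Step 5: conclusion.* We have proved $F(\mathcal H)\subset\mathcal H$. For $\beta,\beta'$ in the same class, Step 2 defines a linear bijection

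$$S_{\beta'\beta}:h(\beta)\mapsto h(\beta'),\qquad h\in\mathcal H.$$

It is a conjugacy, because $b_j\in\mathcal H$ and $F(\mathcal H)\subset\mathcal H$. A compatible profile therefore agrees on each class with an element of $\mathcal H$. Theorem 3.5(a) and Lemma 3.7(b) give

$$\mathcal M\subset\mathcal H\subset\overline{\operatorname{Reach}_T(X_0)}\subset\mathcal M\qquad\text{for }X_0\in\mathcal M.$$

All conjugacies are linear in centered coordinates, so $0\in\mathcal M$. This proves (3.4).

Finally, if condition 4 holds, every class is a single point. Then $\mathcal H=\mathcal X$ by Theorem 3.5(a), and Lemma 3.7(b) gives condition 1. ∎

The theorem can be put in the form of a rank test. Define finite sets of profiles by

$$\mathcal E_1=\{b_1,\dots,b_m,\hat f\},\qquad \mathcal E_{k+1}=\mathcal E_k\cup\hat A\mathcal E_k\cup N(\mathcal E_k,\mathcal E_k).$$

Following the terminology of [16], we call

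$$\mathbf C(\beta,\beta')=\begin{bmatrix}e(\beta)\\ e(\beta')\end{bmatrix}_{e\in\mathcal E_{2n}}$$

the *ensemble controllability matrix*. It extends the Kalman matrix of two linear members by allowing products under $N$.

**Corollary 3.11.** *If $(N,B)$ is nondegenerate, then (2.1) is UEC if and only if $\operatorname{rank}\mathbf C(\beta,\beta')=2n$ for all $\beta\ne\beta'$.*

*Proof.* The subspaces of $\mathbb R^{2n}$ spanned by $\mathcal E_1,\mathcal E_2,\dots$ are nonzero and increase strictly until they stabilize. Hence the column space of $\mathbf C(\beta,\beta')$ is invariant under the centered two-member system. UEC forces it to be $\mathbb R^{2n}$.

If the ensemble is not UEC, two distinct members are conjugate, and the conjugacy is linear in centered coordinates. All columns of their matrix lie in its graph, so the rank is at most $n$. ∎

When the parameter enters only through the linear part, the test becomes especially simple.

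**Corollary 3.12.** *Let $(N,B)$ be nondegenerate and independent of $\beta$, and let $f=0$. Suppose that $A(\beta)+A(\beta')$ is invertible whenever $\beta\ne\beta'$. Then (2.1) is UEC, in every time, if and only if $A:K\to M_n$ is injective.*

*Proof.* The linear part of a conjugacy fixes all words, so the conjugacy is a translation $x\mapsto x+d$. Comparing coefficients gives

$$A(\beta)=A(\beta')+2L_d,\qquad A(\beta')d+N(d,d)=0.$$

These equations imply $(A(\beta)+A(\beta'))d=0$. Thus $d=0$ and $A(\beta)=A(\beta')$. Conversely, members with the same $A$ are conjugate by the identity. ∎

For example, $K$ may be any compact set of matrices with $A+A^\top$ negative definite, parameterized by itself. Such a set can have interior in $\mathbb R^{n^2}$. For $n\ge3$, Proposition A.1 provides nondegenerate pairs with $m=2$, and replacing $N$ by $\varepsilon N$, $\varepsilon\ne0$, preserves nondegeneracy. With $N=0$, no constant $B$ makes such an $n^2$-parameter family UEC [6].

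**Example 3.13.** Let $K=\{\lambda\in\mathbb C:|\lambda+2-2i|\le1\}$. Consider planar oscillators with uncertain damping and frequency,

$$\dot z=\lambda z+Q(z)+u,\qquad z,u\in\mathbb C\cong\mathbb R^2.$$

For $Q(z)=\bar z^{\,2}$, the maps $L_vz=\bar v\bar z$ are the symmetric traceless matrices. They generate $\mathfrak{sl}_2(\mathbb R)$, so the ensemble is UEC in every time by Corollary 3.12. The identity $N(1,\lambda v)=\bar\lambda\bar v$ shows how the nonlinearity supplies the conjugate eigenvalue, which in [16] comes from invariance under $A^*$.

For $Q=0$ and for $Q(z)=z^2$, every profile reachable from zero is holomorphic in the interior of $K$. Neither ensemble is UEC.

Nevertheless, all finite subensembles of these two are approximately controllable. For $Q=0$ this is the Kalman test. For $Q(z)=z^2$, the substitution $y=z+\lambda/2$ gives $\dot y=f+y^2+u$ with $f=-\lambda^2/4$. By Lemmas 3.6 and 3.7, $\mathcal D$ is invariant under all complex dilations. It therefore contains $s^{-1}f+sy^2$ for $s\in\mathbb C\setminus\{0\}$, and (2.2) gives $\mathbb Cf\subset\mathcal H$. Since $f^2+(if)^2=0$, saturation gives $f\mathcal H\subset\mathcal H$. Thus $\mathcal H$ contains all complex polynomials in $\lambda^2$. On a finite subset of $K$ these are all the profiles, and Lemma 3.7(b) applies. ∎

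**Example 3.14.** Consider damped rigid bodies with torques about two principal axes:

$$\begin{aligned}
\dot\omega_1&=a_1\omega_2\omega_3-\nu_1\omega_1+k_1u_1,\\
\dot\omega_2&=a_2\omega_1\omega_3-\nu_2\omega_2+k_2u_2,\\
\dot\omega_3&=a_3\omega_1\omega_2-\nu_3\omega_3.
\end{aligned}$$

All coefficients depend continuously on $\beta$, and the $a_i$ and $k_j$ never vanish. Rescaling the coordinates by $k_1$, $k_2$ and $a_3k_1k_2$ makes the gains equal to one. It replaces $(a_1,a_2,a_3)$ by $(p,q,1)$, where $p=a_1a_3k_2^2$ and $q=a_2a_3k_1^2$.

The profiles $e_1$, $e_2$ and $e_3=2N(e_1,e_2)$ satisfy $N(e_i,e_i)=0$, so they lie in $\mathcal Z_0$. In terms of the matrix units $E_{ij}$,

$$2L_{e_1}=qE_{23}+E_{32},\qquad 2L_{e_2}=pE_{13}+E_{31},\qquad 2L_{e_3}=pE_{12}+qE_{21}.$$

The commutator of any two is a nonzero multiple of the third with one sign reversed. Hence they generate $\mathfrak{sl}_3(\mathbb R)$, and $(N,B)$ is nondegenerate.

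The linear part of a conjugacy fixes $e_1,e_2,e_3$, so conjugate members have the same $p$ and $q$. Their diagonal linear parts differ by a matrix $2L_d$ with zero diagonal, so these agree too. The ensemble is therefore UEC, in every time, if and only if

$$\beta\mapsto(a_1a_3k_2^2,\ a_2a_3k_1^2,\ \nu_1,\ \nu_2,\ \nu_3)$$

is injective. Two torques can thus compensate for five independent parameters. ∎

We close this section by showing that (N1) and (N2) are exactly the conditions that the conjugacy criterion requires.

**Theorem 3.15.** *Let $N$ and $B$ be independent of the parameter. Suppose that $\mathcal H_0$ contains all constant profiles, as it does when $\operatorname{rank}B=n$. The following are equivalent.*

1. *$(N,B)$ is nondegenerate.*
2. *For every compact metric space $K$ and all continuous $f$ and $A$, the ensemble (2.1) is UEC whenever no two distinct members are conjugate.*
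3. *For every compact $K\subset V$, the ensemble $\dot X=\beta+N(X,X)+Bu$, $\beta\in K$, is UEC.*

*Proof.* Theorem 3.10 shows that 1 implies 2.

The words span $V$, so a conjugacy between members of the ensemble in 3 is a translation by some $d$. The identity $\beta+N(x,x)=\beta'+N(x+d,x+d)$ forces $L_d=0$, and then $\beta=\beta'$. Hence 2 implies 3.

Suppose that 1 fails. Here $G_\beta$ is the group $G$ generated by all $\exp L_v$, $v\in V$.

Assume first that $G$ preserves a closed convex cone $C$ other than $\{0\}$ and $V$. Choose $0\ne e\in C$ and $K=\{0,e\}$. The difference $\Delta=X(t,e)-X(t,0)$ satisfies

$$\dot\Delta=e+L_{X(t,e)+X(t,0)}\Delta.$$

The transition matrices of this linear equation are limits of elements of $G$, so they preserve $C$. If $\Delta(0)=0$, then $\Delta(t)\in C$ for every control. Thus 3 fails.

Otherwise some $J$ with $J^2=-I$ commutes with $G$, and hence with all $L_v$. By symmetry, $N$ is complex bilinear on $(V,J)$. Choose $e\ne0$ and $K=\{\zeta e:\zeta\in\mathbb C,\ |\zeta|\le1\}$. Every profile reachable from zero is holomorphic in $\zeta$ for $|\zeta|<1$, and so is every uniform limit of such profiles. Again 3 fails. ∎

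## 4. Conclusion

For quadratic ensembles with nondegenerate $(N,B)$, UEC is decided by pairs of members, whatever the spectrum of the linear part and the dimension of the parameter space. From any compatible initial profile, the closure of the reachable set is described by two-point constraints. For parameter-independent $N$ and $B$ with $\operatorname{rank}B=n$, the conjugacy criterion is valid for all lower-order terms exactly when $N$ is nondegenerate.

The proof uses inputs of unbounded amplitude and gives no estimate of their cost. We do not characterize UEC for degenerate pairs. These include $N=0$, so the question on general linear ensembles raised in [16] lies outside our theorem.

## Appendix A

*Proof of Lemma 3.4.* By (N1), $G$ acts irreducibly, so its commutant is a finite-dimensional real division algebra. By (N2), this algebra is $\mathbb R$. The density theorem then gives $\operatorname{span}G=M_n$.

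Let $\mathcal C$ be the closed convex cone generated by $G$. It has nonempty interior and is closed under products. The subspace $\mathcal C\cap(-\mathcal C)$ is a two-sided ideal of $M_n$. If it is nonzero, then $\mathcal C=M_n$. The lemma follows in this case, because a dense convex subset of a finite-dimensional space is the whole space.

Suppose that $\mathcal C\cap(-\mathcal C)=\{0\}$. Then some linear functional $\ell$ satisfies $\ell(a)\ge\|a\|$ on $\mathcal C$, where $\|\cdot\|$ is an operator norm. Choose $a\in\mathcal C$ with distinct nonzero eigenvalues, among which only complex conjugates have equal modulus. This is possible because such matrices are dense. Scale $a$ to have spectral radius one, so that $\ell(a^k)\ge1$ for all $k$.

If $1$ were not an eigenvalue of $a$, the Cesàro means of $a^k$ would tend to zero, a contradiction. Hence $1$ is the only eigenvalue of modulus one, and $a^k$ converges to a rank-one matrix $vy^\top\in\mathcal C$. The set $\{w\in V:wy^\top\in\mathcal C\}$ is then a nonzero, $G$-invariant, closed convex cone containing no line. This contradicts (N1). ∎

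**Proposition A.1.** *Fix a constant matrix $B$, and consider constant $N$.*

(a) *If $\operatorname{rank}B=n\ge2$, then $(N,B)$ is nondegenerate for all $N$ in an open dense subset of the space of symmetric bilinear maps.*

(b) *If $n\ge3$ and $b_1,b_2$ are linearly independent, then $(N,B)$ is nondegenerate for all $N$ in an open dense subset of the subspace $\{N:N(b_1,b_1)=N(b_2,b_2)=0\}$.*

*Proof.* In (a), renumber the columns so that $b_1,b_2$ are independent. In both cases $b_1,b_2\in\mathcal Z_0$. It suffices that the iterated commutators of $L_{b_1}$ and $L_{b_2}$ of length at least two span $\mathfrak{sl}_n(\mathbb R)$. This condition is Zariski open in $N$, so one example is enough. For $n=2$, use $\bar z^{\,2}$ from Example 3.13.

For $n\ge3$, choose coordinates with $b_1=e_1$ and $b_2=e_2+\dots+e_n$. Let $M=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i=2^i-2$. Let $M'$ have first column $(d_1,\dots,d_n)^\top$. Choose its remaining $n-1\ge2$ columns so that they sum to zero and have no zero entries. Then

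$$Mb_1=0,\qquad M'b_2=0,\qquad Mb_2=M'b_1.$$

Hence there is a symmetric $N$ with $L_{b_1}=M$ and $L_{b_2}=M'$, and it lies in the subspace of (b).

The differences $d_i-d_j$, $i\ne j$, are nonzero and distinct, and all off-diagonal entries of $M'$ are nonzero. Applying polynomials in $\operatorname{ad}M$ without constant term to $M'$ therefore produces every $E_{ij}$ with $i\ne j$. These matrices generate $\mathfrak{sl}_n(\mathbb R)$. ∎
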